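# Number and Timing of Measurements in Clustered SMARTs: Sharp Limits under Completely Monotone Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered, sequential, multiple assignment, randomized trials (SMARTs) compare adaptive interventions delivered to schools, clinics and similar units. Repeated outcome measurements can reduce the number of clusters such a trial needs. Their number and timing, however, must be chosen before the serial correlation is known. We study this choice for the prototypical two-stage design with equal randomization, comparing two interventions that begin differently. Our criterion is the large-sample variance used for sample size planning. The covariance is assumed common to the interventions and completely monotone, meaning an arbitrary mixture of a random intercept, AR(1) processes and measurement error.

For an end-of-study comparison with one baseline measurement and no trend model, $m$ suitably placed interim occasions come within the sharp factor $1+(D-1)/(1+\sqrt{mD})^2$ of continuous monitoring, where $D\le2$ is the design effect. In that setting, nothing added to the usual three occasions can save more than 14.7% of the clusters. We then determine, with or without a piecewise linear trend, the worst-case regret of an $m$-occasion schedule against continuous monitoring. Its order is $1/m$ when the schedule is tailored to the covariance, $(\log m)/m$ for the best schedule chosen without knowing the covariance, and $m^{-1/2}$ for equal spacing. An explicit geometrically spaced schedule attains the middle rate.

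## 1 Introduction

A clustered adaptive intervention (cAI) specifies how a cluster is treated initially and how its treatment changes if it does not respond. A clustered SMART embeds several cAIs in one experiment. NeCamp, Kilbourne and Almirall (2017) developed end-of-study comparisons and a sample size formula for these trials. Building on Lu et al. (2016) and Seewald et al. (2020), Durham et al. (2026) introduced a three-level estimator that also uses repeated measurements, and showed empirically that it can improve precision. They identified the number and timing of measurements as a subject for future work. The question matters because a further measurement occasion often costs much less than a further cluster.

Existing guidance on repeated measures fixes a parametric correlation structure (Frison and Pocock, 1992; Raudenbush and Liu, 2001; Vickers, 2003). Seewald (2021) studied the trade-off between participants and occasions in individually randomized SMARTs in this way. Ouwens, Tan and Berger (2002) computed maximin designs over a parametric family numerically. In optimal design theory, Sacks and Ylvisaker (1966) and Dette, Pepelyshev and Zhigljavsky (2016) approximate continuous observation by finitely many points, for a specified continuous covariance. To our knowledge, none of this work bounds the loss against continuous observation uniformly over a nonparametric class that includes measurement error.

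This manuscript gives such bounds, with matching lower bounds, for completely monotone covariances. Theorems 1 and 2 give exact worst-case constants for the value of additional occasions in an end-of-study comparison without a trend model. Theorem 3 gives the minimax rate for timing, and also covers the piecewise linear model and the three primary aims of Durham et al. It shows that ignorance of the covariance costs a logarithmic factor, provided that occasions are graded geometrically toward the decision points and the two ends of the study.

The proofs use several classical ideas:

- the reciprocity of Stieltjes and complete Bernstein functions (Schilling, Song and Vondraček, 2012);
- the representation of prediction weights as hitting probabilities (Dynkin, 1980);
- Maurey's sampling argument (Pisier, 1981);
- mesh grading near singularities (Gui and Babuška, 1986).

Mahalanabis and Štefankovič (2012) used the related electrical network representation to select observations under a known covariance. All proofs are in the Technical Appendices.

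## 2 Motivating Example: ASIC

The ASIC trial (Kilbourne et al., 2018) randomized 94 high schools after a three-month run-in. About two months later, slower-responding schools were randomized again. Delivery of cognitive behavioral therapy was recorded repeatedly over ten months.

In the reanalysis by Durham et al., longitudinal confidence intervals were about 26% narrower than static ones. In their simulations, however, moving from three to five occasions narrowed the intervals by only 2–3%. The designer of a similar trial would want to know whether returns always diminish this quickly, and where any further occasions should go.

## 3 Clustered SMARTs with Repeated Measures

### 3.1 Design and Notation

We consider $N$ independent and identically distributed clusters, each with $n$ exchangeable members, and no covariates. Each cluster receives $A_1=\pm1$ with probability $1/2$. Non-responders ($R=0$) then receive $A_2=\pm1$ with probability $1/2$. The embedded cAIs are indexed by $(a_1,a_2)$, and we make the usual consistency and sequential randomization assumptions. The measurement schedule is assumed to affect neither the outcomes nor response status.

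Let $r_a<1$ be the response rate under $A_1=a$. Put
$$\omega=1-\tfrac12(r_1+r_{-1}),\qquad D=1+\omega .$$
Here $D$ is the usual design effect.

Time is scaled to $[0,1]$. The randomizations occur at rational times $0\le\tau_0<\tau_1<1$, immediately after any measurement taken at those times. Thus $[0,\tau_0]$ is an optional run-in, and Durham et al. treat the case $\tau_0=0$. Write $\tau_2=1$ and $h=1-\tau_1$. We call $B=\{0,\tau_0,\tau_1,1\}$ the *anchors*, and the closed intervals between consecutive anchors the *segments*. A *schedule* is a finite set $S\subset[0,1]$ of times at which everyone is measured.

For a finitely supported signed measure $\lambda$, write $\lambda(g)=\sum_t\lambda_tg(t)$ and $\|\lambda\|_1=\sum_t|\lambda_t|$. Its *mass* is $\sum_t\lambda_t$. The unit mass at $t$ is $\delta_t$.

### 3.2 Primary Aims

Let $\mu^{(a_1,a_2)}$ be the marginal mean trajectory under a cAI. For fixed $b_1,b_{-1}\in\{\pm1\}$, the estimand is
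$$\Delta=\ell(\mu^{(1,b_1)})-\ell(\mu^{(-1,b_{-1})}),\qquad \ell=\sum_{i=0}^2\ell_i\delta_{\tau_i},\quad \ell_2\ne0 .$$
The end-of-study comparison has $\ell=\delta_1$. The second-stage slope has $\ell=(\delta_1-\delta_{\tau_1})/h$. Under the piecewise linear model below, the average area under the curve on $[\tau_0,1]$ also has this form.

## 4 Modeling and Estimation

### 4.1 Marginal Mean and Variance Models

Let $\mathcal M$ be a space of trajectories, and let $G_k$ consist of its members that vanish on $[0,\tau_k]$, for $k=0,1$. Since treatment cannot act before it is assigned, we write
$$\mu^{(a_1,a_2)}=f+a_1g+a_2g_{a_1},\qquad f\in\mathcal M,\quad g\in G_0,\quad g_{\pm1}\in G_1 .$$
In the *saturated model*, $\mathcal M$ contains all functions, so no trend is assumed. In the *linear model*, $\mathcal M$ contains the continuous functions that are linear on each segment. For $\tau_0=0$ this is the seven-parameter model of Durham et al.

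Let $X_t$ be the cluster-average outcome under a cAI, minus its marginal mean. We assume that the outcome covariance is the same under all four cAIs, and that
$$\operatorname{Cov}(X_s,X_t)=C(|s-t|),\qquad C(u)=\int_{[0,\infty]}e^{-\beta u}\,F(d\beta).\tag{1}$$
Here $F$ is a finite measure not concentrated at $0$, and $e^{-\infty u}$ means $\mathbf 1\{u=0\}$. Let $\mathcal C$ be the class of these *completely monotone* covariances.

An atom of $F$ at $0$ is a random intercept, and an atom at $\infty$ is measurement error. The class is closed under sums, so serial processes at the cluster and individual levels may have different time scales. It contains the independent, exchangeable and calendar-time AR(1) structures with nonnegative correlations, as well as long-memory structures such as $(1+u)^{-\alpha}$.

### 4.2 Planning Variance

Call $\lambda$ *unbiased for $G_k$* if $\lambda(g)=\ell(g)$ for every $g\in G_k$. Abbreviate $\operatorname{Var}\lambda(X)$ to $\operatorname{Var}(\lambda)$, and define
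$$v_k(S)=\min\{\operatorname{Var}(\lambda):\lambda\text{ is supported on }S\text{ and unbiased for }G_k\},$$
$$V(S)=4\{v_0(S)+\omega v_1(S)\}.\tag{2}$$
Schedules are required to contain $B$, except in Section 5, where $\{0,1\}\subset S$ suffices.

**Proposition 1.** *Consider the weighted estimator of Durham et al., under their regularity conditions and with a working covariance that converges to the true one.*

*(a) Suppose $E[X_SX_S^\top\mid R=0]\preceq E[X_SX_S^\top]$ under both compared cAIs. Then the asymptotic variance of $\sqrt N(\hat\Delta-\Delta)$ is at most $V(S)$, with equality if these matrices are equal. Without this condition, the bound holds with $\omega$ replaced by $1$.*

*(b) Suppose outcomes are Gaussian and independent of response status given $A_1$, and second-stage treatment has no effect. Then no regular estimator has asymptotic variance below $V(S)$.*

The condition in (a) is the longitudinal form of the working assumption of NeCamp et al. The planned number of clusters is proportional to $V(S)$. Part (b) shows that the lower bounds below are not peculiar to one estimator.

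Adding occasions cannot increase $v_k$. With $v_k^*=\inf_Sv_k(S)$, the variance under *continuous monitoring* is therefore
$$V^*=\inf_SV(S)=4(v_0^*+\omega v_1^*).$$

## 5 Number of Measurement Occasions

This section concerns the end-of-study comparison in the saturated model. For finite $E\subset[0,1)$, let $p(E)$ be the error variance of the best linear predictor of $X_1$ from $(X_t)_{t\in E}$. An unbiased $\lambda$ must equal $\delta_1$ on $(\tau_k,1]$ and is otherwise unrestricted. Hence
$$v_k(S)=p(S\cap[0,\tau_k]).$$
In particular, occasions in $(\tau_1,1)$ contribute nothing. We call those in $(\tau_0,\tau_1]$ *interim occasions*.

**Theorem 1.** *Let $C\in\mathcal C$, let $E\subset[0,1)$ be finite, and let $2\le M\le|E|$. Among the $M$ latest points of $E$ there is a point $t$ with*
$$p(E\setminus\{t\})\le\frac{M^2}{M^2-1}\,p(E).$$
*Hence, for $1\le m\le M$, repeatedly deleting the least useful of these points leaves $m$ of them and multiplies $p$ by at most $(1+1/m)/(1+1/M)$. Both constants are best possible.*

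The next result gives the exact worst case for the trial as a whole.

**Theorem 2.** *Let $C\in\mathcal C$ and $\tau_0=0$, and consider the end-of-study comparison in the saturated model. For every $m\ge1$,*
$$\inf_{S\text{ with at most }m\text{ interim occasions}}\frac{V(S)}{V^*}\ \le\ 1+\frac{D-1}{(1+\sqrt{mD})^2}.\tag{3}$$
*For $m\ge2$ and every $\tau_1$, the right side is the supremum of the left side over $\mathcal C$. For $m=1$, the fixed schedule $B=\{0,\tau_1,1\}$ satisfies the bound, and the right side is the supremum of $V(B)/V^*$ over $\mathcal C$ and $\tau_1$.*

| Interim occasions $m$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $D=1.5$ (half respond) | 10.1% | 6.7% | 5.1% | 3.6% | 2.1% |
| $D=2$ (none respond) | 17.2% | 11.1% | 8.4% | 5.8% | 3.3% |

*Table 1: Worst-case additional clusters relative to continuous monitoring, from (3).*

By the case $m=1$, continuous monitoring saves at most the fraction $(1-D^{-1/2})/2<0.147$ of the clusters needed with three occasions.

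**Corollary 1.** *In the setting of Theorem 2, suppose a cluster with $M$ interim occasions costs $c+M$, where $c>0$. Any schedule minimizing $(c+M)V(S)$ satisfies*
$$M\le1\qquad\text{or}\qquad M^2-1\le(1-1/D)(c+M-1).$$

For example, suppose half of the clusters respond, and a cluster's fixed cost is at most that of 20 occasions. Then a cost-optimal schedule has at most two interim occasions, whichever $C\in\mathcal C$ is true.

## 6 Timing of Measurement Occasions

We now allow either mean model, any aim from Section 3.2, and a run-in. Timing can matter much more here. Under the linear model, for instance, $V^*$ can be zero. We therefore define the *regret*
$$\operatorname{Reg}(S,C)=\frac{V(S)-V^*}{V(B)}\in[0,1].$$
This is the number of clusters needed beyond continuous monitoring, as a fraction of the number needed with the anchors alone.

For $0<\varepsilon\le1/2$, the *geometric schedule* $S_\varepsilon$ is built one segment at a time. Starting from each end of the segment, place occasions at the distances
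$$\varepsilon\{(1+\varepsilon)^i-1\},\qquad i=0,1,2,\dots,$$
as far as the midpoint, and include the midpoint. This schedule has $O(\varepsilon^{-1}\log\varepsilon^{-1})$ occasions and depends only on $\varepsilon$ and the anchors.

Let $\mathcal S_m$ be the set of schedules that contain $B$ and have at most $m$ occasions. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\tau_0,\tau_1,\ell$ and $\omega$. They do not depend on the covariance or the cluster size.

**Theorem 3.** *In both the saturated and the linear model, the following hold as $m\to\infty$.*

*(a) Known covariance:*
$$\sup_{C\in\mathcal C}\ \inf_{S\in\mathcal S_m}\operatorname{Reg}(S,C)\asymp\frac1m .$$

*(b) Unknown covariance:*
$$\inf_{S\in\mathcal S_m}\ \sup_{C\in\mathcal C}\operatorname{Reg}(S,C)\asymp\frac{\log m}{m}.$$
*This rate is attained by $S_\varepsilon$, with $\varepsilon$ a suitable multiple of $(\log m)/m$.*

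*(c) Equal spacing:*
$$\sup_{C\in\mathcal C}\operatorname{Reg}\big(B\cup\{i/m:0\le i\le m\},\,C\big)\asymp\frac1{\sqrt m}.$$

*(d) Geometric grading at $\tau_1$ is necessary. Put $h_0=\min(\tau_1,h)/2$. There are constants $c_0>0$ and $\theta\in(0,1)$ such that, whenever $\sup_C\operatorname{Reg}(S,C)<c_0\varepsilon$ and $0<\varepsilon\le\eta\le h_0$, more than $1/\varepsilon$ occasions of $S$ satisfy $\theta\eta<|t-\tau_1|\le\eta$.*

To guarantee regret $\varepsilon$, equal spacing thus needs of order $\varepsilon^{-2}$ occasions, while geometric spacing needs of order $\varepsilon^{-1}\log\varepsilon^{-1}$. In the saturated model $V^*\asymp V(B)$ by Lemma 3, so the same rates hold for $V(S)/V^*-1$.

The logarithm has a simple source. Averaging measurements near a decision point removes short-lived fluctuations. The measurements must be far enough apart for those fluctuations to decorrelate, yet close enough that the underlying level has not drifted. A designer who does not know these time scales must provide for each of them.

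**Time-varying variances.** Suppose the covariance is $\sigma_s\sigma_tC(|s-t|)$ with $\sigma>0$. The results of Section 5 are unchanged, since rescaling a predictor does not change its span. The upper bounds in Theorem 3 also persist, with constants depending on $\sigma$. For the linear model, this requires $\sigma$ to be continuous, and twice continuously differentiable on each segment (see Appendix A4).

## 7 Discussion

For an end-of-study aim with a single baseline and no trend model, three occasions are close to optimal under every completely monotone covariance. Within our framework, larger gains must come from a run-in or from a trend assumption. When many occasions are affordable, geometric spacing has a much better worst-case rate than equal spacing.

Theorem 1 also applies to ordinary two-arm trials with $M$ pre-treatment measurements and one final measurement. There the variance is proportional to $p(E)$, and the argument of Corollary 1 shows that a cost-optimal $M$ satisfies $M(M-1)\le c$.

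The results have limitations. They concern large-$N$ variances, so they ignore the cost of estimating a large covariance matrix from few clusters. We have not computed the constants in Theorem 3, which therefore does not rank particular schedules at small $m$. The covariance class excludes periodic and negative correlations, random slopes, and differences between cAIs. Schedules that vary across clusters or adapt to accumulating data are not treated.

# Technical Appendices

## A1 Proof of Proposition 1

By exchangeability, the estimating equation with the true covariance depends on the outcomes only through the cluster averages. Let $w^d$ be the weight times the consistency indicator for cAI $d$. It has mean one, and equals $2$ for a consistent responder and $4$ for a consistent non-responder.

The sign patterns of $f,g,g_1,g_{-1}$ are orthogonal across the four cAIs. The expected derivative of the estimating equation is therefore block diagonal. Let $\lambda^k$ attain $v_k(S)$; these are the generalized least squares weights for $G_k$. The influence function of $\hat\Delta$ is then
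$$\sum_{d=(a_1,a_2)}\tfrac12a_1w^d\,(\lambda^0+a_2b_{a_1}\lambda^1)(X^d).$$

Fix $A_1=a$, and put
$$e=\lambda^1(X^{(a,b_a)}),\qquad u^\pm=(\lambda^0-\lambda^1)(X^{(a,\pm b_a)}).$$
The measure $\lambda^0-\lambda^1$ annihilates $G_1$, which contains the difference of the two mean trajectories. So $u^+=u^-$ for responders. Because the covariance is common, $E(u^+)^2=E(u^-)^2$. Subtracting the responders' part gives $E[(1-R)(u^+)^2]=E[(1-R)(u^-)^2]$.

Up to sign, the influence function equals $2(e+u^+)$ for a responder. For a non-responder it equals $2(2e+u^+)$ or $2u^-$, each with probability $1/2$. The arm has probability $1/2$, so its contribution to the variance is
$$2E[R(e+u^+)^2]+E[(1-R)\{(2e+u^+)^2+(u^+)^2\}]=2v_0(S)+2E[(1-R)e^2].$$
Since $Ee^2=v_1(S)$, summing over $a$ proves (a).

For (b), consider the Gaussian submodel with conditional mean
$$f+A_1g+(1-R)A_2\,g_{A_1}/(1-r_{A_1})$$
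and fixed conditional covariance. Its marginal means are those of Section 4.1. Let $I_k$ be the information for a mean in $G_k$ from one trajectory on $S$. The information in the submodel is block diagonal, with block $I_0$ for $g$ and block $I_1/\{2(1-r_a)\}$ for $g_a$. Since
$$\Delta=2\ell(g)+b_1\ell(g_1)-b_{-1}\ell(g_{-1}),$$
the information bound is $4v_0(S)+2\sum_a(1-r_a)v_1(S)=V(S)$. ∎

## A2 Prediction Weights

Let $\mathbb G=J^{-1}\mathbb Z$ be a grid containing the anchors. Let $K$ be the matrix $C(|s-t|)$ on $\mathbb G$.

**Lemma 1.** *If $F$ is finitely supported in $(0,\infty)$, then $K$ has a convolution inverse*
$$(Qg)(t)=\kappa g(t)+\sum_{u\in\mathbb G,\,u>0}\pi(u)\{2g(t)-g(t+u)-g(t-u)\},$$
*where $\kappa>0$ and $\pi$ is nonnegative, nonincreasing and summable.*

*Proof.* Let $x$ be the cosine of the frequency. The Fourier series of $\rho^{|k|}$, for $0<\rho<1$, is a positive multiple of $1/(y-x)$ with $y=(\rho+\rho^{-1})/2$. Every $y>1$ arises in this way. So the symbol of $K$ is
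$$s(x)=\sum_{i=1}^p\frac{b_i}{x_i-x},\qquad b_i>0,\quad 1<x_1<\dots<x_p .$$
Between consecutive poles, $s$ increases from $-\infty$ to $\infty$. This locates all $p-1$ zeros $y_i$, and each has $y_i>1$ and $s'(y_i)>0$. Partial fractions give, for some constant $\alpha$,
$$\frac1{s(x)}=\alpha-\frac{x}{\sum_ib_i}-\sum_{i=1}^{p-1}\frac1{s'(y_i)(y_i-x)}.$$
At positive lags, the Fourier coefficients of $1/s$ are thus the negatives of a nonnegative, nonincreasing, summable sequence. All the coefficients sum to $\kappa=1/s(1)>0$. ∎

Let $\varphi_x^E$ be the weights of the best linear predictor of $X_x$ from $(X_t)_{t\in E}$.

**Lemma 2.** *For $C\in\mathcal C$, finite $E$ and $x\notin E$, the weights $\varphi_x^E$ are nonnegative and sum to at most one. If $E=\mathbb G\cap[a,b]$ and $a,b,x\in\mathbb G$, then also*
$$J\min(t-a,\,b-t)\,\varphi_x^E(t)\le1\qquad(t\in E).$$

*Proof.* Covariance matrices from $\mathcal C$ at distinct times are positive definite, so the weights depend continuously on them. Each $C\in\mathcal C$ is continuous on $(0,\infty)$ and is a pointwise limit of covariances covered by Lemma 1. We may therefore assume that Lemma 1 applies and that all times lie on a grid.

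Put $Q_0=\kappa+2\sum_u\pi(u)$. Consider a random walk which at each step is killed with probability $\kappa/Q_0$, and jumps by each of $\pm u$ with probability $\pi(u)/Q_0$. Since $QK$ is the identity, the bounded function $K(\cdot,s)$ is harmonic away from $s$.

Start the walk at $x$, and let $P(t)$ be the probability that it first enters $E$ at $t$. Optional stopping gives $K(x,s)=\sum_{t\in E}P(t)K(t,s)$ for $s\in E$. These are the normal equations, so $\varphi_x^E=P$. This proves the first claim.

Decomposing by the last jump gives $P(t)=\sum_{y\notin E}n_y\pi(|t-y|)$ with $n_y\ge0$. The terms with $y>b$ sum to a nondecreasing function of $t\in E$. Its value at $t$, multiplied by $J(b-t)$, is at most its total mass. The terms with $y<a$ are handled symmetrically, and the two masses sum to at most one. ∎

## A3 Proofs for Section 5

Scale so that $C(0)=1$, and write $\|\cdot\|$ for the $L^2$ norm. Fix $E$, and put
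$$\varphi=\varphi_1^E,\qquad Z=\varphi(X),\qquad v=p(E)=1-\|Z\|^2,\qquad s=1-\sum_t\varphi_t\ge0 .$$
For $t\in E$, the normal equations give $\langle Z,X_t\rangle=c_t$, where $c_t=C(1-t)$. Therefore
$$x_t:=\|X_t-Z\|^2=2-v-2c_t,\qquad v=\sum_{t\in E}\varphi_tx_t+s(2-v).\tag{A.1}$$
The second identity uses $\sum_t\varphi_tc_t=1-v$. For $E'\subset E$, the increase $p(E')-v$ is the squared distance from $Z$ to the span of $(X_t)_{t\in E'}$.

Under exchangeable correlation $\rho$, any $M$ points give
$$p=(1-\rho)\Big\{1+\frac{\rho}{1+(M-1)\rho}\Big\}.\tag{A.2}$$

**Proof of Theorem 1.** Let $T$ be the $M$ latest points of $E$. Let $a$ be the smallest increase in $p$ caused by deleting one of them. If some $\varphi_t=0$ with $t\in T$, then $a=0$. Otherwise $0<\varphi_t<1$ on $T$, and we set $y_t=(1-\varphi_t)/\varphi_t$.

The variable $(Z-\varphi_tX_t)/(1-\varphi_t)$ does not involve $X_t$, and its squared distance from $Z$ is $x_t/y_t^2$. Hence $x_t\ge ay_t^2$ on $T$. The function $(1-z)^2/z$ is convex and decreasing on $(0,1]$, and the weights on $T$ average at most $1/M$. It follows that
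$$\sum_{t\in T}\varphi_tx_t\ \ge\ a\sum_{t\in T}\frac{(1-\varphi_t)^2}{\varphi_t}\ \ge\ a(M-1)^2.\tag{A.3}$$

To bound the remaining terms of (A.1), let $j=\min T$. Monotonicity of $C$ gives $C(|t-j|)\ge c_j$ for $t\in T$, and $C(|t-j|)\ge c_t$ for $t\in E\setminus T$. The normal equation $c_j=\sum_t\varphi_tC(|t-j|)$ therefore implies
$$sc_j+\sum_{t\in E\setminus T}\varphi_t(c_j-c_t)\ \ge\ \varphi_j(1-c_j).$$
Since $x_j\ge0$, we have $2-v\ge2c_j$ and $x_t\ge2(c_j-c_t)$. Thus
$$s(2-v)+\sum_{t\in E\setminus T}\varphi_tx_t\ \ge\ 2\varphi_j(1-c_j)=\varphi_j(v+x_j)\ \ge\ \frac{v+ay_j^2}{1+y_j}.$$
Adding (A.3) and using (A.1) gives $v\ge a(M-1)^2+(v+ay_j^2)/(1+y_j)$. Solving for $v$,
$$v\ \ge\ a\Big\{(M-1)^2+\frac{(M-1)^2}{y_j}+y_j\Big\}\ \ge\ a(M^2-1).$$
This is the first claim. The second follows from
$$\prod_{i=m+1}^M\frac{i^2}{i^2-1}=\frac{1+1/m}{1+1/M}.$$
For sharpness, take $|E|=M$ and let $\rho\uparrow1$ in (A.2). ∎

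**Proof of Theorem 2.** Take any finite $E\subset[0,\tau_1]$ containing $0$ and $\tau_1$. Let $Z_0=c_0X_0$ be the predictor from baseline alone, and put $A=\|Z_0-Z\|^2$. Then $v_0=v+A$, and $V(E\cup\{1\})=4(A+Dv)$.

Draw an element $\xi$ of $L^2$ at random, equal to $X_t$ with probability $\varphi_t$ and to $0$ with probability $s$. Its mean is $Z$, and its mean squared distance from $Z$ is $\sum_t\varphi_t-\|Z\|^2\le v$. Let $\bar\xi$ be the average of $m$ independent draws. Averaged over the draws,
$$\|\alpha Z_0+(1-\alpha)\bar\xi-Z\|^2\quad\text{is at most}\quad\alpha^2A+(1-\alpha)^2v/m .$$
Take $\alpha=v/(mA+v)$. Some schedule $S$ with at most $m$ interim occasions then satisfies
$$v_1(S)-v\le\frac{Av}{mA+v}.\tag{A.4}$$
Using $mA^2+Dv^2\ge2\sqrt{mD}\,Av$, we obtain
$$\frac{V(S)}{V(E\cup\{1\})}-1\le\frac{\omega Av}{(mA+v)(A+Dv)}\le\frac{\omega}{(1+\sqrt{mD})^2}.$$
Taking the infimum over $E$ proves (3).

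For $m=1$, we show that (A.4) holds with $S=B$. By (A.1), $v$ is a weighted average of numbers that are each at least $x_{\tau_1}$. So $x_{\tau_1}\le v$. Also,
$$\langle Z_0-Z,\,X_{\tau_1}-Z\rangle=\|Z\|^2-c_{\tau_1}+c_0\{C(\tau_1)-c_0\}.$$
Here $\|Z\|^2=\sum_t\varphi_tc_t\le(1-s)c_{\tau_1}$, and $c_0=\sum_t\varphi_tC(t)\ge(1-s)C(\tau_1)$. The inner product is therefore at most $s\{c_0C(\tau_1)-c_{\tau_1}\}\le0$. We may thus replace $\bar\xi$ by $X_{\tau_1}$ in the argument above.

For sharpness when $m\ge2$, use exchangeable correlation $\rho$. By (A.2), every schedule with $m$ interim occasions has
$$\frac{V(S)}{V^*}-1=\frac{\omega\rho}{(1+m\rho)(\rho+D)}.$$
Let $\rho\to\sqrt{D/m}$, which is at most one. Sharpness for $m=1$ is shown after Lemma 7. ∎

**Proof of Corollary 1.** Let $M\ge2$. Deleting an interim occasion leaves $v_0$ unchanged, and $v_1\le v_0$. By Theorem 1, some deletion multiplies $V$ by at most $1+(\omega/D)/(M^2-1)$. Optimality requires this factor to be at least $1+1/(c+M-1)$. ∎

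## A4 Upper Bounds in Theorem 3

Put $\gamma(u)=C(0)-C(u)$ and $\gamma=\gamma(1)$. The function $\gamma(\cdot)$ is concave and nondecreasing, with $\gamma(0)=0$. If $\nu$ has mass zero, then for any $\lambda$ on $[0,1]$,
$$|\operatorname{Cov}(\lambda(X),\nu(X))|\le\gamma\|\lambda\|_1\|\nu\|_1.\tag{A.5}$$

**Lemma 3.** *In both models, $V(B)\asymp\gamma$. In the saturated model, also $V^*\asymp\gamma$.*

*Proof.* Subtracting a multiple of $\delta_0$ from $\ell$ gives an unbiased measure of mass zero. So $V(B)\lesssim\gamma$ by (A.5). Conversely, the best single predictor in $[0,\tau_1]$ is $X_{\tau_1}$. Theorem 1 then shows that every nonempty finite $E\subset[0,\tau_1]$ has
$$p(E)\ge\tfrac12p(\{\tau_1\})\ge\tfrac12\gamma(h)\ge\tfrac12h\gamma .$$
Finally, $v_1(S)=\ell_2^2\,p(S\cap[0,\tau_1])$ for every $S$ in the saturated model, and for $S=B$ in the linear model. ∎

Fix $k$ for the rest of this appendix. In the linear model we use only the following properties of $G_k$. It is finite dimensional. Its members are continuous, are twice continuously differentiable on each segment, vanish at $0$, and are determined by their values on $B$. These properties and Lemma 3 survive division by $\sigma$, which justifies the statement on time-varying variances in Section 6.

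The variance $v_k(S)$ is continuous in the positions of distinct non-anchor points. Hence $v_k^*$ is approached along arbitrarily fine grids $W=\mathbb G\cap[0,1]$. Let $d(t)$ be the distance from $t$ to $B$. For $\lambda$ on $W$, define
$$\|\lambda\|_*=\max\Big\{\|\lambda\|_1,\ J\max_{t\in W}d(t)|\lambda_t|\Big\}.$$
The next lemma shows that optimal weights can concentrate only near the anchors, whatever the covariance.

**Lemma 4.** *For all $C\in\mathcal C$ and all $J$ above a constant, the measure $\lambda$ attaining $v_k(W)$ satisfies $\|\lambda\|_*\lesssim1$.*

*Proof.* In the saturated model, $\lambda=\sum_{i>k}\ell_i(\delta_{\tau_i}-\varphi^E_{\tau_i})$ with $E=W\cap[0,\tau_k]$, and Lemma 2 applies.

In the linear model we may assume, by continuity, that Lemma 1 applies. Put
$$\Theta=J\Big\{\kappa+\sum_{u>0}\pi(u)\min(u^2,1)\Big\}.$$
Let $K_W$ be the restriction of $K$ to $W$. We claim that every $g\in G_k$ satisfies
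$$\|K_W^{-1}g\|_*\lesssim\Theta\|g\|_\infty,\qquad g^\top K_W^{-1}g\gtrsim\Theta\|g\|_\infty^2.\tag{A.6}$$
This suffices. Indeed, the optimal measure is $\lambda=K_W^{-1}g$ for some $g\in G_k$. Unbiasedness gives $g^\top K_W^{-1}g=\ell(g)\lesssim\|g\|_\infty$, so $\Theta\|g\|_\infty\lesssim1$. To prove (A.6), take $\|g\|_\infty=1$.

*First inequality.* Extend $g$ to a continuous $\tilde g$ that is linear on $[1,2]$ and zero outside $[0,2]$. Consider the second difference $|2\tilde g(t)-\tilde g(t+u)-\tilde g(t-u)|$. It is always $\lesssim\min(u,1)$. It is $\lesssim u^2$ unless $t$ lies within $u$ of $B\cup\{2\}$.

For $u\le1$ there are $O(Ju)$ such exceptional grid points, so the sum over $t\in\mathbb G$ is $\lesssim Ju^2$. For $u>1$ the sum is at most $4\sum_t|\tilde g(t)|\lesssim J$. For $t\in W\setminus B$, the second difference is also $\lesssim\min(u^2,1)/d(t)$. Therefore
$$\|Q\tilde g\|_1\lesssim\Theta,\qquad Jd(t)|Q\tilde g(t)|\lesssim\Theta\quad(t\in W).$$
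Restricting $\tilde g=KQ\tilde g$ to $W$ and using the normal equations gives
$$K_W^{-1}g=(Q\tilde g)|_W+\sum_{x\notin W}Q\tilde g(x)\,\varphi_x^W .$$
By Lemma 2, $\|\varphi_x^W\|_*\le1$. This proves the first inequality.

*Second inequality.* Let $\bar g=KK_W^{-1}g$. This is a summable function on $\mathbb G$ that equals $g$ on $W$, and
$$g^\top K_W^{-1}g=\bar g^\top Q\bar g=\kappa\sum_t\bar g(t)^2+\sum_{s<t}\pi(t-s)\{\bar g(t)-\bar g(s)\}^2.\tag{A.7}$$
The function $g$ is uniformly Lipschitz, vanishes at $0$, and reaches $\pm1$. Hence $\sum_{s\in W}\{g(s)-z\}^2\gtrsim J$ uniformly in $z\in\mathbb R$. We now bound each part of $\Theta$ by a multiple of (A.7).

- *Killing.* The first term of (A.7) is $\gtrsim J\kappa$.
- *Long jumps.* For $t>1$ and $s\in W$, we have $\pi(t-s)\ge\pi(t)$. These pairs contribute $\gtrsim J\sum_{u>1}\pi(u)$.
- *Short jumps.* At some point $|g'|\ge1$, and $g''$ is uniformly bounded on each segment. So $|g'|\ge1/2$, with constant sign, on an interval of constant length $2u_0$. Pairs within this interval contribute $\gtrsim J\sum_{u\le u_0}\pi(u)u^2$.
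- *Remaining jumps.* Since $\pi$ is nonincreasing,
$$\sum_{u_0<u\le1}\pi(u)\lesssim\sum_{u_0/2\le u\le u_0}\pi(u)\lesssim\sum_{u\le u_0}\pi(u)u^2 .$$

Together these prove the second inequality. ∎

**Lemma 5.** *If the intervals $[s_i,t_i]\subset[0,1]$ have disjoint interiors, then*
$$\operatorname{Var}\sum_ia_i(X_{t_i}-X_{s_i})\le4\gamma\sum_ia_i^2 .$$

*Proof.* Since $C$ is convex, increments over intervals with disjoint interiors have nonpositive covariance. Fix one interval $[s,t]$. The absolute covariances of its increment with those to its right sum to at most
$$-\operatorname{Cov}(X_t-X_s,\,X_1-X_t)=\gamma(1-t)+\gamma(t-s)-\gamma(1-s)\le\gamma .$$
The same holds on the left, and its own variance is at most $2\gamma$. So every absolute row sum of the covariance matrix is at most $4\gamma$. ∎

We will move weights in time and then restore unbiasedness. In the saturated model, put $L=\tau_k$ and $\Pi=0$. Weights on $[0,L]$ are then unrestricted. If $L=0$, then $v_k(S)=v_k^*$ for every $S$ and there is nothing to prove.

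In the linear model, put $L=1$. Choose a basis $(e_i)$ of $G_k\oplus\{\text{constants}\}$ and measures $\beta_i$ on $B$ with $\beta_i(e_j)=\mathbf 1\{i=j\}$. Define $\Pi\nu=\sum_i\nu(e_i)\beta_i$. Then $\nu-\Pi\nu$ annihilates $G_k$ and has mass zero.

In both models, suppose $\lambda$ is unbiased and $\nu$ differs from it only on $[0,L]$. Then $\nu-\Pi(\nu-\lambda)$ is unbiased.

**Lemma 6.** *Let $0<\varepsilon\le1/2$ and $S\supset B$. Suppose every open gap $I$ between consecutive points of $S$ satisfies*
$$|I|\le\varepsilon\{\varepsilon+\operatorname{dist}(I,B)\}.$$
*Then $v_k(S)-v_k^*\lesssim\varepsilon\gamma$ for every $C\in\mathcal C$.*

*Proof.* Every gap has length at most $\varepsilon$. Choose $J\ge1/\min_I|I|$ so that Lemma 4 applies and its measure $\lambda$ has $\operatorname{Var}(\lambda)\le v_k^*+\varepsilon\gamma$.

*Step 1: spread the weights.* For $z\in\{1/J,\dots,1\}$, let $T_z(t)=(1-\varepsilon)t+\varepsilon Lz$ on $[0,L]$, and let $T_z$ fix the anchors beyond $L$. This map moves points by at most $\varepsilon$. It changes distances between support points of $\lambda$ by factors $1+O(\varepsilon)$.

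Concavity gives $|\gamma(u)-\gamma(u')|\le\gamma|u-u'|/\max(u,u')$. The image of $\lambda$ under $T_z$ has the same mass as $\lambda$, so its variance is at most $\operatorname{Var}(\lambda)+O(\varepsilon\gamma)$. Let $\tilde\lambda$ be the average of these images over $z$. By convexity,
$$\operatorname{Var}(\tilde\lambda)\le v_k^*+O(\varepsilon\gamma).$$

*Step 2: bound the weight in each gap.* Put $a_I=\sum_{t\in I}|\tilde\lambda_t|$ and $d_I=\operatorname{dist}(I,B)$. We claim $a_I\lesssim\varepsilon$.

If $d_I<2\varepsilon$, then $|I|\le3\varepsilon^2$. Each atom of $\lambda$ lands in $I$ for a fraction at most $|I|/(\varepsilon L)+1/J\lesssim\varepsilon$ of the values of $z$. Since $\|\lambda\|_1\lesssim1$, the claim follows.

If $d_I\ge2\varepsilon$, then $T_z^{-1}(I)$ contains at most $3J|I|$ grid points, each at distance at least $d_I/2$ from $B$. Lemma 4 gives $a_I\lesssim|I|/d_I\le3\varepsilon/2$.

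*Step 3: round to the schedule.* Form $\hat\lambda$ by moving all weight in each gap to its left endpoint $s_I$. For each gap with $a_I>0$, draw $U_I\in I$ with probabilities $|\tilde\lambda_t|/a_I$. Then $\tilde\lambda-\hat\lambda$ is the expectation of
$$\sum_Ia_I\operatorname{sign}(\tilde\lambda_{U_I})\,(\delta_{U_I}-\delta_{s_I}).$$
Jensen's inequality and Lemma 5 give
$$\operatorname{Var}(\hat\lambda-\tilde\lambda)\le4\gamma\sum_Ia_I^2\le4\gamma\|\lambda\|_1\max_Ia_I\lesssim\varepsilon\gamma .$$

*Step 4: restore unbiasedness.* Put $\lambda'=\tilde\lambda-\Pi(\tilde\lambda-\lambda)$ and $\lambda''=\hat\lambda-\Pi(\hat\lambda-\lambda)$. Atoms have moved by at most $2\varepsilon$, and the $e_i$ are Lipschitz. So both corrections have mass zero and total variation $O(\varepsilon)$. By (A.5),
$$\operatorname{Var}(\lambda')\le v_k^*+O(\varepsilon\gamma),\qquad\operatorname{Var}(\lambda''-\lambda')\lesssim\varepsilon\gamma .$$
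The measure $2\lambda'-\lambda''$ is unbiased, so its variance is at least $v_k^*$. The parallelogram identity now gives
$$\operatorname{Var}(\lambda'')=2\operatorname{Var}(\lambda')+2\operatorname{Var}(\lambda''-\lambda')-\operatorname{Var}(2\lambda'-\lambda'')\le v_k^*+O(\varepsilon\gamma).$$
Since $\lambda''$ is unbiased and supported on $S$, the lemma follows. ∎

**Upper bounds in (b) and (c).** Consecutive distances $s_i=\varepsilon\{(1+\varepsilon)^i-1\}$ satisfy $s_{i+1}-s_i=\varepsilon(\varepsilon+s_i)$. So Lemmas 3 and 6 give $\operatorname{Reg}(S_\varepsilon,C)\lesssim\varepsilon$. If $\varepsilon$ is a sufficiently large multiple of $(\log m)/m$, then $S_\varepsilon\in\mathcal S_m$ for large $m$. For equal spacing, Lemma 6 applies with $\varepsilon=m^{-1/2}$.

**Upper bound in (a).** Take $\lambda$ from Lemma 4 with $\operatorname{Var}(\lambda)\le v_k^*+\gamma/m$. Let $a\lesssim1$ be its total variation on $[0,L]$. If $a=0$, then $\lambda$ is supported on $B$ and we are done. Otherwise draw $j=\lfloor(m-4)/2\rfloor$ independent times $U_i\in[0,L]$ with probabilities $|\lambda_t|/a$. Put
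$$\nu=\frac aj\sum_{i=1}^j\operatorname{sign}(\lambda_{U_i})(\delta_{U_i}-\delta_0)-\sum_{t\le L}\lambda_t(\delta_t-\delta_0).$$
The measure $\lambda+\nu-\Pi\nu$ is unbiased and supported on $B\cup\{U_1,\dots,U_j\}$.

Moreover, $\nu-\Pi\nu$ is an average of $j$ independent centered measures, each with mass zero and total variation $O(1)$. By (A.5), the expected variance of $\lambda+\nu-\Pi\nu$ is $\operatorname{Var}(\lambda)+O(\gamma/j)$. Choose a realization no worse than this for each of $k=0,1$. The union of their supports with $B$ lies in $\mathcal S_m$, and has regret $O(1/m)$ by Lemma 3. ∎

## A5 Lower Bounds in Theorem 3

Scale so that $\ell_2=1$. Since $V(S)-V^*\ge4\omega\{v_1(S)-v_1^*\}$, Lemma 3 gives
$$\operatorname{Reg}(S,C)\gtrsim v_1(S)-v_1^*\qquad\text{whenever }\gamma\le2 .$$

For $0<q\le1$ and $\zeta\ge0$, consider
$$C_H(u)=He^{-qu/(2H)}+e^{-u/\zeta}.$$
The second term is the covariance of a Markov process $\xi$, which is white noise if $\zeta=0$. We have $C_H\in\mathcal C$ and $\gamma\le2$. Write $\Lambda(u)=\lambda((u,1])$.

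**Lemma 7.** *For fixed $S\supset B$, as $H\to\infty$, $v_k(S)$ converges to the minimum of*
$$\Phi(\lambda)=q\int_0^1\Lambda(u)^2\,du+\operatorname{Var}\lambda(\xi)$$
*over unbiased measures on $S$ of mass zero.*

*Proof.* Expanding the exponential gives
$$\operatorname{Var}(\lambda)=H\Big(\sum_t\lambda_t\Big)^2-\frac q2\sum_{s,t}\lambda_s\lambda_t|s-t|+\operatorname{Var}\lambda(\xi)+O(\|\lambda\|_1^2/H).$$
For mass zero, the second term equals $q\int\Lambda^2$. This gives the required bound on the upper limit.

The minimizers remain bounded, because the covariance of $\xi$ on $S$ is positive definite. Their masses therefore tend to zero. Dropping the first term and passing to a convergent subsequence gives the bound on the lower limit. ∎

**Sharpness in Theorem 2 for $m=1$.** Take $\tau_0=0$ and $\zeta=0$. Lemma 7 gives
$$v_0\to2+q,\qquad v_1(B)\to1+qh+\frac{1+q\tau_1}{2+q\tau_1}.$$
Averaging many occasions just before $\tau_1$ gives $\limsup v_1^*\le1+qh$. Now let $\tau_1\uparrow1$ and take $q=\sqrt D-1$. The resulting lower bound on $V(B)/V^*-1$ is
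$$\frac{\omega(1+q)}{(2+q)(2+q+\omega)}=\frac{\omega}{(1+\sqrt D)^2}.\qquad∎$$

For $0<\eta\le h_0$, let $\psi(t)=(1-|t-\tau_1|/\eta)_+$, and put
$$\mathcal E=\psi_S^\top\operatorname{Cov}(\xi_S)^{-1}\psi_S .$$

**Lemma 8.** *There is a constant $c_1$ such that, for $0<w\le h_0$ and $0\le\zeta\le h/2$,*
$$\liminf_{H\to\infty}\{v_1(S)-v_1^*\}\ \ge\ \frac1{4\{2/(q\eta)+\mathcal E\}}-c_1\Big(qw+\frac\zeta w\Big).$$

*Proof.* Let $\chi=1$ in the saturated model and $\chi=0$ in the linear model. The ramp $r(t)=(t-\tau_1)_+/h$ belongs to $G_1$, and it spans $G_1$ in the linear model.

*Upper bound on $v_1^*$.* Let $\alpha_1$ and $\alpha_2$ be uniform averages over fine grids in $[\tau_1-w,\tau_1]$ and $[1-w,1]$. As the grids are refined, each $\operatorname{Var}\alpha_i(\xi)$ has limit at most $2\zeta/w$.

In the saturated model use $\delta_1-\alpha_1$. In the linear model use $(\alpha_2-\alpha_1)/\alpha_2(r)$, where $\alpha_2(r)\ge1-w/h\ge1/2$. These measures are unbiased and have mass zero. Covariances of $\xi$ are nonnegative, so the cross terms only reduce their variances. Hence
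$$\limsup_{H\to\infty}v_1^*\le qh+\chi+O(qw+\zeta/w).\tag{A.8}$$

*Lower bound on $v_1(S)$.* Let $\lambda$ be unbiased on $S$ with mass zero. Then $\lambda(r)=1$, which means $\int_{\tau_1}^1\Lambda=h$. Thus
$$\int_0^1\Lambda^2=h+x^2,\qquad x=\|\Lambda-\mathbf 1_{(\tau_1,1)}\|_{L^2[0,1]} .$$
Since $\lambda(\psi)=\int\psi'\Lambda$ and $\int_{\tau_1}^1\psi'=-1$, we have $|\lambda(\psi)+1|\le x\sqrt{2/\eta}$.

Put $\rho=e^{-h/\zeta}\le\zeta/h\le1/2$, and let $\nu=\lambda-\chi(\delta_1-\rho\delta_{\tau_1})$. In the saturated model, $\nu$ is supported on $[0,\tau_1]$, so $\nu(\xi)$ is uncorrelated with $\xi_1-\rho\xi_{\tau_1}$. In both models, the Cauchy–Schwarz inequality therefore gives
$$\operatorname{Var}\lambda(\xi)=\chi(1-\rho^2)+\operatorname{Var}\nu(\xi)\ \ge\ \chi-\rho^2+y^2/\mathcal E,\qquad y=|\nu(\psi)| .$$
Since $\nu(\psi)=\lambda(\psi)+\chi\rho$, we have $y+x\sqrt{2/\eta}\ge1/2$. A second application of Cauchy–Schwarz gives
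$$qx^2+\frac{y^2}{\mathcal E}\ \ge\ \frac1{4\{2/(q\eta)+\mathcal E\}}.$$
So $\Phi(\lambda)$ is at least $qh+\chi-\rho^2$ plus this quantity. Apply Lemma 7, subtract (A.8), and use $\rho^2\le\zeta/w$. ∎

**Proof of (d).** Suppose at most $1/\varepsilon$ occasions satisfy $\theta\eta<|t-\tau_1|\le\eta$. Choose
$$q=\varepsilon/\eta,\qquad\zeta=\theta\varepsilon\eta,\qquad w=\sqrt\theta\,\eta .$$
List the schedule as $0=s_1<s_2<\cdots$. Put $u_i=s_{i+1}-s_i$, $\rho_i=e^{-u_i/\zeta}$ and $\psi_i=\psi(s_i)$. Since $\xi$ is Markov and $\psi_1=0$,
$$\mathcal E=\sum_i\frac{(\psi_{i+1}-\rho_i\psi_i)^2}{1-\rho_i^2}\le2\sum_i(\psi_{i+1}-\psi_i)^2\Big(1+\frac\zeta{u_i}\Big)+2\sum_i\psi_i^2\min\Big(1,\frac{u_i}\zeta\Big).$$
Here we used $1/(1-e^{-z})\le1+1/z$.

The tent $\psi$ takes values in $[0,1]$, has total variation $2$, and has $\int(\psi')^2=2/\eta$. So the first sum on the right is at most $2+2\zeta/\eta\le4$.

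In the second sum, the occasions within $\theta\eta$ of $\tau_1$ contribute at most $1+2\theta\eta/\zeta=1+2/\varepsilon$, however many there are. The other occasions contribute at most $1/\varepsilon$. Hence $\mathcal E\le16/\varepsilon$, and Lemma 8 gives
$$\liminf_{H\to\infty}\{v_1(S)-v_1^*\}\ge\frac\varepsilon{72}-2c_1\sqrt\theta\,\varepsilon .$$
Fix $\theta$ so small that the right side is at least $\varepsilon/144$. Then $\sup_C\operatorname{Reg}(S,C)\ge c_0\varepsilon$ for a constant $c_0>0$, which proves (d).

**Lower bound in (b).** Let $j=\lfloor\log m/\{2\log(1/\theta)\}\rfloor$ and $\varepsilon=j/m$. For large $m$, the radii $\eta_i=h_0\theta^i$, $0\le i<j$, all satisfy $\eta_i\ge h_0m^{-1/2}\ge\varepsilon$. The sets $\{t:\theta\eta_i<|t-\tau_1|\le\eta_i\}$ are disjoint. For any $S\in\mathcal S_m$, one of them therefore contains at most $m/j=1/\varepsilon$ occasions. By (d),
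$$\sup_C\operatorname{Reg}(S,C)\ge c_0\,j/m\gtrsim(\log m)/m .$$

**Lower bound in (c).** Take $q=1$, $\zeta=0$ and $\eta=m^{-1/2}$, and let $w\downarrow0$. Then $\mathcal E=\sum_{t\in S}\psi(t)^2\le2\sqrt m+5$. Lemma 8 gives worst-case regret $\gtrsim m^{-1/2}$.

**Lower bound in (a).** In the linear model, take unit white noise. Then $v_1^*=0$, while every $S\in\mathcal S_m$ has $v_1(S)=1/\sum_{t\in S}r(t)^2\ge1/m$. In the saturated model, take exchangeable correlation $1/2$. By (A.2), every $S\in\mathcal S_m$ has $v_1(S)-v_1^*\ge1/\{2(m+1)\}$. This completes the proof of Theorem 3. ∎
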